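\documentclass{llncs}
\usepackage{amsmath,amssymb}

\newcommand{\E}{\mathbb{E}}
\newcommand{\eps}{\varepsilon}
\newcommand{\mechbox}[3]{\par\vspace{.1in}\noindent\framebox{\parbox{.97\textwidth}{%
\begin{center}\textbf{#1}\end{center}
\begin{flushright}#2\end{flushright}
\begin{itemize}#3\end{itemize}}}\par\vspace{.1in}}

\begin{document}

\title{Cost Sharing Security Information with Minimal Probability of a Missed Purchase}
\author{Claude}
\date{Autonomous unpublished manuscript}
\institute{}
\maketitle

\begin{abstract}
Guo, Yang and Babar study how agents can share the cost of a bug when those who
do not pay receive it after a delay. Their competitive mechanism shortens the
worst-case delay, but it can fail to buy a bug that plain cost sharing would
buy. We ask how often such a miss has to happen. We keep their two assumptions:
no valuation exceeds the cost, and maximum delay is compared with the optimal
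deadline only when that benchmark has a free rider. With many agents, every
lottery over deterministic truthful mechanisms with a constant competitive
ratio misses some affordable bug with probability close to $1$. Under
strategy-proofness in expectation, the least miss probability that can be
guaranteed for all numbers of agents at an integer ratio $m$ is
$(e-1+O(1/m))/(m+2)!$. For example, an explicit mechanism with ratio $10$
misses less than once in two million. If valuations are at most a fraction $h$
of the cost, then at a fixed ratio $\alpha>1$ the least miss probability is
$\exp(-(\alpha\ln\alpha-\alpha+1+o(1))/h)$ as $h\to0$. Our mechanisms are
individually rational and exactly budget balanced in every realization.
\keywords{Mechanism design \and Cost sharing \and Release delay.}
\end{abstract}

\section{Introduction}

A group of organizations can pool its money to buy information about a software
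vulnerability. Copies of the information cost nothing, so a non-profit program
would like every member to have it. Members pay only if paying gets them the
information sooner, and so the program has to keep its free riders waiting.

Guo, Yang and Babar~\cite{GYB} ask how short the wait can be. Plain cost sharing
(\textsc{CS}) buys the bug whenever some $k$ agents are each willing to pay
$1/k$ of its cost. We call such a bug \emph{affordable}. Under \textsc{CS}, the
free riders wait until the bug is worthless. Cost sharing with optimal deadline
(\textsc{CSOD}) buys the same bugs and releases them as early as equal shares
allow, but it is not strategy-proof. Its group-based version (\textsc{GCSOD})
is strategy-proof, and its maximum delay is within a factor $4$ of that of
\textsc{CSOD}. This guarantee assumes that no valuation exceeds the cost and
that \textsc{CSOD} has at least one free rider. We make the same two
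assumptions unless we say otherwise.

The competitive ratio does not tell the members whether they will get the bug
at all. If each of $n$ agents values the bug at $1/n$ of its cost, then
\textsc{CS} and \textsc{CSOD} buy it, whereas \textsc{GCSOD} buys it with
probability $2^{1-n}$. This leads to our question: \emph{how often must a
competitive mechanism pass up an affordable bug?}

At first the outlook is poor. A truthful mechanism that never misses has ratio
at least $n-1$, which is the ratio of \textsc{CS}. A lottery over deterministic
truthful mechanisms with ratio $\alpha$ misses with probability at least
$1-\alpha/(n-1)$. However, the model of~\cite{GYB} only asks for
strategy-proofness in expectation, and within that model an extremely small
miss probability is enough. Let $\eps_h(\alpha)$ be the least miss probability
that can be guaranteed at ratio $\alpha$ for all $n$, when valuations are at
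most $h$ times the cost. Our main result is that, for integers $m$,
\begin{equation}\label{eq:main}
\eps_1(m)=\frac{e-1+O(1/m)}{(m+2)!}.
\end{equation}
Thus the best ratio at miss probability $\eps$ is
$(1+o(1))\ln(1/\eps)/\ln\ln(1/\eps)$ as $\eps\to0$.

The reason for the factorial is that saved time can be reinvested. When demand
is high enough to cover the cost $r$ times, one unit of waiting time raises $r$
units of money. That money replaces payments which \textsc{CS} would have
needed $r$ units of time to collect. The time set free is used again at demand
$r+1$, where it is multiplied by $r+1$. The miss probability only has to supply
the first small amount.

A simple version of this idea has ratio $m$ and miss probability
$2/(0!+1!+\dots+m!)$ for every integer $m\ge3$. At $m=3$ it buys every
affordable bug with probability at least $4/5$. It also improves the ratios
of~\cite{GYB} from $4$ to $3$ for maximum delay and, when at least half of the
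agents ride free under \textsc{CSOD}, from $8$ to $4$ for total delay. A refined
version attains~\eqref{eq:main}. We further show that
$h\ln\eps_h(\alpha)\to-(\alpha\ln\alpha-\alpha+1)$ as $h\to0$ for fixed
$\alpha>1$. A bound on valuations is essential for these fast rates, because
$\eps_h(\alpha)\ge1/(4\alpha)$ when $h\ge2\alpha$.

\section{Related Research}

The model, the benchmark and the previous competitive ratios are
from~\cite{GYB}. Our Theorem~\ref{th:rigid} adapts the argument used there to
show that \textsc{CSOD} is undominated. Guo et al.~\cite{GGWYB} also study
single deadline mechanisms, whose expected delays are asymptotically optimal
when many valuations are drawn from a known, well-behaved prior. Their analysis
involves the probability of not buying, averaged over that prior. We bound this
probability at every affordable profile. We know of no earlier study of its
trade-off with the competitive ratio.

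\textsc{CS} is Moulin's serial cost sharing mechanism~\cite{Moulin}.
Characterizations for the model without release times, such as
Ohseto's~\cite{Ohseto}, show how little freedom exact budget balance leaves to
a deterministic mechanism.

Several of our tools come from auctions for digital goods. The optimal deadline
is the reciprocal of the best single-price revenue, which is a benchmark of
Goldberg et al.~\cite{GHKSW}. Running cost sharing at a rounded revenue target
that depends on the bids is an idea of Goldberg and Hartline~\cite{GH}. Our
lower bounds use the equal-revenue distribution, as is done for auctions
in~\cite{GHKSW,CGL} and for cost sharing in~\cite{DMRS}. What we add is the
reinvestment of time under exact budget balance, and a lower bound showing that
its rate is optimal.

Finally, Mehta and Vazirani~\cite{MV} show that truthfulness in expectation adds
no power to lotteries over truthful auctions for digital goods. The two notions
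are far apart in our problem, where one purchase decision is common to all
agents.

\section{Model Description}\label{sec:model}

One bug of cost $1$ is offered to $n$ agents. Agent $i$ has a private type
$v_i\in[0,h]$, where $h=1$ unless stated otherwise. If she receives the bug at
time $t\in[0,1]$ and pays $p$, then her utility is $(1-t)v_i-p$. We write
$v_{(k)}$ for the $k$-th highest type and $x^+$ for $\max\{x,0\}$.

Mechanisms may be randomized. At the reported profile $v$, let $q(v)$ be the
probability of buying the bug, and let $t_i(v)$ and $p_i(v)$ be agent $i$'s
expected time and payment. These functions are assumed to be measurable. We
call a mechanism \emph{feasible} if it meets the three constraints
of~\cite{GYB}:

\begin{itemize}
\item Strategy-proofness: the report $z=v_i$ maximizes
$(1-t_i(z,v_{-i}))v_i-p_i(z,v_{-i})$.
\item Individual rationality: this maximum is non-negative.
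\item Ex post budget balance: in every realization, either the bug is bought
and the payments add up to exactly $1$, or it is not bought, all payments are
$0$, and all times are $1$.
\end{itemize}

The last constraint implies
\begin{equation}\label{eq:bb}
\sum_i p_i(v)=q(v)\qquad\text{and}\qquad 1-t_i(v)\le q(v).
\end{equation}
The \textsc{Max-Delay} is $\max_i t_i(v)$ and the \textsc{Sum-Delay} is
$\sum_i t_i(v)$. In our mechanisms the only random event is the purchase, so
the \textsc{Max-Delay} is also the expected largest realized time.

Define
\[
F(v)=\max_k\, k\,v_{(k)},\qquad D^*(v)=\min\{1,1/F(v)\}.
\]
The bug is affordable exactly when $F(v)\ge1$. In that case, let $k^*$ be the
largest $k$ that attains $F(v)$. Under \textsc{CSOD}, the $k^*$ highest agents
\emph{participate}: each pays $1/k^*$ and receives the bug at time $0$. The
others receive it for free at the optimal deadline $D^*(v)$. If $F(v)<1$, then
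nobody participates and the bug is not bought.

\begin{definition}
For $\alpha\ge1$, a mechanism is \emph{$\alpha$-competitive} if its
\textsc{Max-Delay} is at most $\alpha D^*(v)$ at every profile where some agent
does not participate under \textsc{CSOD}.
\end{definition}

\begin{definition}
The \emph{miss probability} of a mechanism is $\sup\{1-q(v):F(v)\ge1\}$. For
each $n\ge1/h$, take the infimum of the miss probability over all feasible
$\alpha$-competitive mechanisms on $[0,h]^n$. The supremum of these values over
$n$ is denoted by $\eps_h(\alpha)$.
\end{definition}

\begin{claim}[Myerson~\cite{Myerson}]
Fix $v_{-i}$ in a feasible mechanism, and let $x(z)=1-t_i(z,v_{-i})$. Then $x$
is non-decreasing, $p_i(0,v_{-i})\le0$, and
\[
p_i(z,v_{-i})=p_i(0,v_{-i})+z\,x(z)-\int_0^z x(u)\,\mathrm{d}u .
\]
\end{claim}

\section{Prior-Free Settings}

We begin with the obstacle that our mechanisms have to get around.

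\begin{theorem}\label{th:rigid}
Let $h=1$ and $n\ge2$. A feasible $\alpha$-competitive mechanism with miss
probability $0$ has $\alpha\ge n-1$. An $\alpha$-competitive lottery over
deterministic feasible mechanisms has miss probability at least
$1-\alpha/(n-1)$.
\end{theorem}

\begin{proof}
Let $v^S$ be the profile in which the agents of $S$ have type $1$ and the rest
have type $1/n$. Consider a feasible mechanism with $q(v^\emptyset)=1$. We show
by induction on $|S|$ that at $v^S$ everyone has time $0$ and pays $1/n$.

An agent $i\in S$ has this outcome at $v^{S\setminus\{i\}}$, so she keeps it at
$v^S$ by Myerson's characterization. Hence $q(v^S)=1$, which also holds when
$S$ is empty. The other agents pay $1-|S|/n$ in total. By individual
rationality each of them pays at most $(1-t_i)/n$, so each has time $0$ and
pays $1/n$.

In particular, agent $n$ has utility $0$ at $(1,\dots,1,1/n)$. Reporting $0$
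costs her nothing, so it must give her time $1$. Since
$D^*(1,\dots,1,0)=1/(n-1)$, the first statement follows. For a lottery, apply
the argument to each deterministic mechanism that buys at $v^\emptyset$. This
gives $q(v^\emptyset)\le t_n(1,\dots,1,0)\le\alpha/(n-1)$.
\qed
\end{proof}

Our mechanisms choose the payments first and derive the times from them. The
cost is divided into parts, and each part is assigned to a group of agents by a
list of tests.

\begin{definition}
A \emph{test} consists of a minimum size $k_0\ge1$ and positive prices
$\pi_{k_0}\ge\pi_{k_0+1}\ge\cdots$. It \emph{succeeds} if $v_{(k)}\ge\pi_k$ for
some $k_0\le k\le n$. If $K$ is the largest such $k$, then the \emph{group} of
the test is $\{i:v_i\ge\pi_K\}$.

A \emph{ticket} is a finite list of tests. It selects the first test that
succeeds, and gives each member of that test's group the share $1/K$. All other
shares are $0$. If no test succeeds, then the ticket is \emph{void}.
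\end{definition}

The group has exactly $K$ members, because a larger size would contradict the
choice of $K$. The \emph{\textsc{CS} test} has $k_0=1$ and $\pi_k=1/k$.

Fix $i$ and $v_{-i}$. The phrase ``at $z$'' will mean ``at the profile
$(z,v_{-i})$''. Let $N(z)=1+|\{l\ne i:v_l\ge z\}|$. For a given test, take the
largest $k\in[k_0,n]$ with $N(\pi_k)\ge k$, and call $\theta=\pi_k$ its
\emph{threshold}. If there is no such $k$, then the test fails at every $z$.
Otherwise no larger size can succeed, so only prices of at least $\theta$
matter. Consequently:

\begin{itemize}
\item At $z<\theta$, the test has the same result as at $0$, and $i$ is not in
its group.
\item At $z\ge\theta$, the test succeeds. Its group consists of $i$ and the
other agents of type at least $\theta$, and has size $N(\theta)$.
\end{itemize}

The \emph{rate} of the test is $1/(\theta N(\theta))$. It is the amount of time
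that an agent of type $\theta$ must gain in order to accept the share
$1/N(\theta)$. The \textsc{CS} test has rate $1$. A test on a ticket is
\emph{live} at $z$ if it succeeds at $z$ and no earlier test on the ticket
succeeds at $0$.

\begin{lemma}\label{lem:ticket}
Agent $i$'s share of a ticket is a non-decreasing, right-continuous step
function of her report, and is $0$ at $0$. Let $\Delta_\theta$ be its jump at
$\theta$, and let $\lambda(z)=\sum_{\theta\le z}\Delta_\theta/\theta$. The terms
of this sum can be assigned to distinct tests that are live at $z$, so that the
test assigned to $\theta$ has threshold $\theta$ and rate at least
$\Delta_\theta/\theta$.
\end{lemma}

\begin{proof}
The result of a test changes only at its threshold, and raising a report never
turns success into failure. Consider the test selected at $\theta$. If its
threshold is not $\theta$, then it was also selected just below $\theta$, with
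the same group, and there is no jump. If its threshold is $\theta$, then the
share at $\theta$ is $1/N(\theta)$. Just below $\theta$, the share was either
$0$ or $1/N(\theta')$ for some $\theta'<\theta$. Hence
$0\le\Delta_\theta\le1/N(\theta)$. We assign the jump to this test, which is
live at every $z\ge\theta$.
\qed
\end{proof}

Define the \emph{load} $\ell(z)$ of a ticket to be $1$ if it is void at $z$, and
$\lambda(z)$ otherwise. Given a probability distribution over tickets, we use
$\E$ for the average over tickets and call the probabilities \emph{weights}.

\mechbox{Ticket Mechanism}{Feasible whenever $T_i\le1$ for all $i$ and $v_{-i}$}{
\item Let $q(v)$ be the weight of the tickets that are not void. Let $p_i(v)$
be agent $i$'s average share.
\item Set $T_i=\sup_{z\in[0,h]}\E\,\ell(z)$ and $t_i(v)=T_i-\E\,\lambda(v_i)$.
\item Buy the bug with probability $q(v)$. If it is bought, then agent $i$ pays
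$p_i(v)/q(v)$ and receives it at time $1-(1-t_i(v))/q(v)$.}

The mechanism averages over the tickets and never draws one. This matters,
because a single ticket may have a load above $1$.

\begin{lemma}\label{lem:feasible}
If $T_i\le1$ for all $i$ and $v_{-i}$, then the ticket mechanism is feasible.
Payments and truthful utilities are non-negative in every realization.
\end{lemma}

\begin{proof}
A ticket that is void at $z$ has $\lambda(z)=0$, so
$\E\,\ell(z)=\E\,\lambda(z)+1-q(z,v_{-i})$. Therefore
$1-q(v)\le t_i(v)\le T_i\le1$. The realized times thus lie in $[0,1]$ and have
mean $t_i(v)$. The shares of a ticket that is not void add up to $1$, which
gives budget balance.

The number $T_i$ does not depend on agent $i$'s report. If she has type $v_i$
and reports $z$, then her expected utility is
\[
(1-T_i)v_i+\E\sum_{\theta\le z}(v_i-\theta)\frac{\Delta_\theta}{\theta}.
\]
This is largest at $z=v_i$, where it is non-negative. Her utility when the bug
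is bought is her expected utility divided by $q(v)$.
\qed
\end{proof}

We now choose the tests. Fix a step $0<c\le h$. For an integer $r\ge1$,
\emph{rung $r$} is the test with $k_0=r$ and $\pi_k=rc/k$. Its rate is $1/(rc)$.
Let $J(v)$ be the highest rung that succeeds, or $0$ if there is none. For the
rest of this section, we write
\[
j=J(0,v_{-i}).
\]

\begin{lemma}\label{lem:rungs}
All rungs up to $J(v)$ succeed, and $cJ(v)\le F(v)<h(J(v)+1)$. Moreover,
$j\le J(v)\le j+1$. If a rung has a threshold, then every lower rung has a
strictly smaller one.
\end{lemma}

\begin{proof}
Lower rungs allow more sizes and have lower prices. This gives the first and
last statements. The bound $cJ(v)\le F(v)$ is immediate. If $kv_{(k)}\ge hr$,
then $k\ge r$ and rung $r$ succeeds, which gives the upper bound on $F(v)$.
Finally, suppose that rung $r\ge2$ succeeds with size $k\ge r$. At least $k-1$
agents other than $i$ have type at least $rc/k\ge(r-1)c/(k-1)$. So rung $r-1$
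succeeds at $0$.
\qed
\end{proof}

Fix integers $2\le a<L$ with $ac>1$, and an integer $w\ge1$. Every ticket that
we use has the following three parts, in this order.

\begin{enumerate}
\item The \emph{upper rungs}: the rungs $r\in(L,n]$ in one residue class modulo
$w$, from highest to lowest. The class is uniform and independent of the other
parts.
\item At most one \emph{starter} test.
\item The \textsc{CS} test, which is left out on certain \emph{seed} tickets.
\end{enumerate}

Only seed tickets can be void when the bug is affordable. Hence \emph{the miss
probability is at most the weight of the seed tickets}.

To bound a ticket's load, delete its upper rungs. Its \emph{base load} at $z$ is
$1$ if the shortened ticket is void, and otherwise is the sum of the rates of
the shortened ticket's live tests. By Lemma~\ref{lem:ticket}, the load is at
most the base load plus the rates of the live upper rungs. By
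Lemma~\ref{lem:rungs}, no upper rung is live when $j<L$.

A \emph{ladder} with seed weight $\sigma$ is the following family of tickets.
For $a\le r\le L$, the tickets whose starter is rung $r$ have weight $b_r$,
where
\[
b_a=\sigma ac,\qquad b_r=\sigma(ac-1)\prod_{l=a+1}^{r}(lc)\quad(a<r\le L).
\]
Among the tickets with starter $a$, weight $\sigma$ consists of seed tickets.
The ladder has no other seed tickets. Let $B=\sum_r b_r$ be its total weight.
The weights are chosen so that
\begin{equation}\label{eq:reinvest}
\frac{b_a}{ac}=\sigma,\qquad
\sum_{l=a}^{r}\frac{b_l}{lc}=\sum_{l=a}^{r-1}b_l\quad(a<r\le L).
\end{equation}
In words, the time needed by the starters up to $r$ is the \textsc{CS} time set
free by the starters up to $r-1$.

\begin{lemma}\label{lem:ladder}
At every $z$, the weighted sum of the base loads of a ladder is at most $B$. If
$j\ge L$, then it is at most $B-b_L$.
\end{lemma}

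\begin{proof}
If rung $a$ fails at $z$, then $j<a$ and every base load is $1$. Otherwise the
\textsc{CS} test succeeds as well, and no shortened ticket is void. We
use~\eqref{eq:reinvest} in each of three cases.

If $j<a$, then the only live starter is rung $a$. The sum is at most
$(B-\sigma)+b_a/(ac)=B$.

If $a\le j<L$, then the \textsc{CS} test is live only behind starters above $j$,
and only starters up to $j+1$ can be live. The sum is at most
\[
\sum_{l>j}b_l+\sum_{l\le j+1}\frac{b_l}{lc}=B.
\]

If $j\ge L$, then no \textsc{CS} test is live. The sum is at most
$\sum_l b_l/(lc)=B-b_L$.
\qed
\end{proof}

Our first mechanism is a single ladder. Its step is $c=1$, so its \textsc{CS}
test is rung $1$.

\mechbox{Cost Sharing with a Ladder (CSL)}{Strategy-proofness (in expectation): Yes\\
Individual rationality: Yes\\ Ex post budget balance: Yes}{
\item Choose an integer $m\ge3$. Set $c=1$, $a=2$, $L=m$ and $w=1$.
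\item Let $\sigma=2/(0!+1!+\dots+m!)$. Then $b_2=2\sigma$, $b_r=\sigma r!/2$ for
$3\le r\le m$, and $B=1$.
\item Run the ticket mechanism with this ladder.}

\begin{theorem}\label{th:csl}
Let $h=1$ and let $m\ge3$ be an integer. \textsc{CSL} is feasible and has miss
probability at most $2/(0!+1!+\dots+m!)$. At every profile, its
\textsc{Max-Delay} is at most $mD^*(v)$.
\end{theorem}

\begin{proof}
We have $b_m=m!/(0!+\dots+m!)\ge1/2$. We bound $T_i$ in three cases.
\begin{itemize}
\item If $j<m$, then $T_i\le1$ by Lemma~\ref{lem:ladder}.
\item If $j=m$, then rung $m+1$ is the only upper rung that can be live. So
$T_i\le1-b_m+\frac1{m+1}\le\frac m{m+1}$.
\item If $j>m$, then only rungs $j$ and $j+1$ can be live. So
$T_i\le\frac1j+\frac1{j+1}\le\frac m{j+1}$.
\end{itemize}
Hence the mechanism is feasible. Its seed weight is $\sigma$.

If $J(v)<m$, then $F(v)<m$, and so $t_i(v)\le1\le mD^*(v)$. If $J(v)=j\ge m$,
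then $t_i(v)\le T_i\le m/(j+1)<m/F(v)$.

The remaining case is $J(v)=j+1\ge m$. Here $j\ge2$, so no ticket is void at any
$z$ and $T_i=\E\,\lambda(1)$. Agent $i$ has changed the result of rung $j+1$, so
$v_i$ is at least the threshold of that rung and of every lower rung. Higher
rungs fail at every $z$. There are thus no jumps above $v_i$, and $t_i(v)=0$.
\qed
\end{proof}

\begin{example}
Take $m=3$. Apart from the upper rungs, the tickets are (rung $2$) with weight
$1/5$, (rung $2$, \textsc{CS}) with weight $1/5$, and (rung $3$, \textsc{CS})
with weight $3/5$.
\begin{itemize}
\item At $(\frac14,\frac14,\frac14,\frac14)$, only the seed ticket is void. With
probability $4/5$ the bug is bought, and then everyone pays $1/4$ and receives
it at time $0$. \textsc{GCSOD} buys it with probability $1/8$.
\item At $(1,1,1,0)$, the bug is always bought. The first three agents pay $1/3$
each and receive it at time $0$. The fourth waits until
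$\frac25\cdot\frac12+\frac35\cdot\frac13=\frac25$. She would wait until $1/3$
under \textsc{CSOD} and until $1$ under \textsc{CS}.
\end{itemize}
\end{example}

\begin{corollary}
Let $h=1$. At every profile where at least half of the agents do not
participate under \textsc{CSOD}, the \textsc{Sum-Delay} of \textsc{CSL} is at
most $m+1$ times that of \textsc{CSOD}.
\end{corollary}

\begin{proof}
We may assume $F(v)\ge1$. We show that a \textsc{CSOD} participant $i$ has
$t_i(v)\le D^*(v)$. For each rung $r\le F(v)$, the size $k^*$ is allowed and
$N(r/k^*)\ge k^*$. So its threshold is at most $r/k^*\le v_i$.

If $j\ge2$, then $t_i(v)=\E[\lambda(1)-\lambda(v_i)]$. Only rung $J(v)+1$ can
cause a jump above $v_i$, and its rate is below $1/F(v)$.

If $j\le1$, then $F(v)<3$. At agent $i$'s \textsc{CS} threshold, all higher
rungs still fail. So every ticket other than a seed ticket has a jump from $0$
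there, which contributes $1$ to $\lambda$. Hence
$t_i(v)\le\sigma\le1/5<1/F(v)$.

The \textsc{Sum-Delay} is therefore at most
$k^*D^*+(n-k^*)mD^*\le(m+1)(n-k^*)D^*$.
\qed
\end{proof}

The miss probability of \textsc{CSL} is about $2/m!$. To gain the remaining
factor of order $m^2$, we use two observations. When $F$ is only slightly above
$m$, only a small amount of time has to be set free. Also, the hardest profiles
are those with $m+1$ agents of type close to $1$. We give those profiles their
own tickets and leave the rest to a small ladder.

The \emph{quorum test} $(k,y)$ has minimum size $k$ and the constant price
$1/y$. For $y\in[1,1+1/m]$, define
\[
g_k(y)=\frac{k!\,y^{m+1-k}}{(m+1)!}\qquad(1\le k\le m+1).
\]
Then $g_{k+1}=(k+1)g_k/y\ge g_k$ and $g_{m+1}=1$.

\mechbox{Cost Sharing with a Ladder and Quorums (CSLQ)}{Strategy-proofness (in expectation): Yes\\
Individual rationality: Yes\\ Ex post budget balance: Yes}{
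\item Choose an integer $m\ge20$. Set $c=m/(m+2)$, $a=2$, $L=m+2$ and $w=1$. Run
the ticket mechanism with the following three families.
\item A ladder, with $\sigma$ chosen so that $b_L=4/m$.
\item Quorum tickets of total weight $\kappa=1/(m-1)$. They are indexed by
independent uniform $y\in[1,1+1/m]$ and $\xi\in(0,1]$. The starter is the quorum
test $(k,y)$ for the least $k\ge2$ with $\xi\le g_k(y)$. The ticket is a seed
ticket if $\xi\le g_1(y)$.
\item Plain tickets of weight $1-B-\kappa$. They have no starter and are not
seed tickets.}

The last weight is positive. Indeed, $c\ge10/11$, so the $b_r$ are increasing.
Also $b_{L-1}=b_L/m$. Hence $B\le b_L+mb_{L-1}=8/m$.

\begin{theorem}\label{th:cslq}
Let $h=1$ and let $m\ge20$ be an integer. \textsc{CSLQ} is feasible and has miss
probability at most $(e-1+O(1/m))/(m+2)!$, where the implied constant is
absolute. At every profile, its \textsc{Max-Delay} is at most $mD^*(v)$.
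\end{theorem}

\begin{proof}
We first bound the base load of the quorum tickets. Fix $y$, and let $\nu$ be
the number of agents other than $i$ with type at least $1/y$. If fewer than two
agents in $(z,v_{-i})$ have such a type, then all these starters fail and every
base load is $1$. Otherwise $\nu\ge1$, the \textsc{CS} test succeeds, and no
shortened ticket is void. A successful starter then has rate $y/(\nu+1)$.

Suppose that $1\le\nu\le m$. The \textsc{CS} test can be live only if
$\xi>g_\nu$. For $\nu=1$, this is because the other tickets are seed tickets.
For $\nu\ge2$, it is because their starters succeed at $0$. The starter can
succeed only if $\xi\le g_{\nu+1}$. So the base load, averaged over $\xi$, is at
most
\[
1-g_\nu+g_{\nu+1}\frac{y}{\nu+1}=1.
\]
If $\nu\ge m+1$, then every starter succeeds at $0$, and the base load is at
most $y/(m+2)\le1/m$. Plain tickets always have base load $1$.

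Let $f=F(0,v_{-i})$. We next show that
\begin{equation}\label{eq:T}
T_i\le\min\{1,m/f\}\qquad\text{if }j\le m+2.
\end{equation}

Suppose that $j\le m+1$. No upper rung is live, so the bounds above and
Lemma~\ref{lem:ladder} give $T_i\le1$. Now let $f>m$. Rung $m+2$ has prices
$m/k$ and fails at $0$, so $f$ is not attained by a size $k\ge m+2$. Types are
at most $1$, so $f$ is not attained by a size $k\le m$ either. Thus $m+1$ other
agents have type at least $f/(m+1)$. It follows that $\nu\ge m+1$ whenever
$y\ge(m+1)/f$. These values of $y$ form a fraction $(m+1)(1-m/f)$ of
$[1,1+1/m]$. Therefore
\[
T_i\le1-\kappa\Bigl(1-\frac1m\Bigr)(m+1)\Bigl(1-\frac mf\Bigr)\le\frac mf .
\]

Suppose that $j=m+2$. The only upper rung that can be live is $m+3$, whose rate
is at most $1/m$. By Lemmas~\ref{lem:ladder} and~\ref{lem:rungs},
\[
T_i\le1-b_L+\frac1m=1-\frac3m\le\frac m{m+3}<\frac mf .
\]
This proves~\eqref{eq:T}.

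If $j\ge m+3$, then only rungs $j$ and $j+1$ can be live. So
$T_i\le2/(jc)\le1$ and $T_iF(v)\le2(j+2)/(jc)<3$. The mechanism is therefore
feasible, and the delay bound holds for $j\ge m+3$.

For $j\le m+2$, the delay bound follows from~\eqref{eq:T} unless
$F(v)>\max\{m,f\}$. In that case, let $k$ attain $F(v)$. Since $F(v)>f$, we have
$v_i\ge F(v)/k\ge1/k$. Also $N(1/k)\ge k$, so agent $i$'s \textsc{CS} threshold
is at most $v_i$. Jumps above $v_i$ can thus come only from starters, whose
rates are at most $1$, and from rung $m+3$. Moreover $f\ge F(v)-1>1$, so plain
tickets are never void. At every $z$, the difference $\ell(z)-\lambda(v_i)$ is
then at most $1/m$ on a plain ticket and at most $1+1/m$ on any other ticket.
As $F(v)<m+4$, we get
\[
t_i(v)\le B+\kappa+\frac1m\le\frac9m+\frac1{m-1}<\frac m{m+4}<\frac m{F(v)}.
\]

It remains to add up the seed weights. Since $c^m\ge e^{-2}$, the ladder has
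\[
\sigma=\frac{8}{m(2c-1)c^m(m+2)!}=\frac{O(1/m)}{(m+2)!}.
\]
The seed weight of the quorum tickets is
\[
\kappa m\int_1^{1+1/m}\frac{y^m}{(m+1)!}\,\mathrm{d}y
=\frac m{m-1}\cdot\frac{(1+1/m)^{m+1}-1}{(m+1)\,(m+1)!}
=\frac{e-1+O(1/m)}{(m+2)!}.
\]
\qed
\end{proof}

When every agent is small compared with the cost, the rungs can be placed close
together. A long ladder then fits below any ratio greater than $1$.

\begin{theorem}\label{th:small}
Fix $\alpha>1$. As $h\to0$,
\[
\eps_h(\alpha)\le\exp\bigl(-(\alpha\ln\alpha-\alpha+1+o(1))/h\bigr).
\]
\end{theorem}

\begin{proof}
Fix $\beta\in(1,\alpha)$. Use a single ladder with $B=1$ and
\[
c=h,\qquad a=\lceil1/h\rceil+1,\qquad L=\lfloor\beta/h\rfloor,\qquad
w=\lceil h^{-1/2}\rceil .
\]
Throughout, $h$ is sufficiently small. Note that $ac-1\ge h$.

Let $\eta$ be the weight of the tickets whose starter is below $L-w$. The $b_r$
increase from $r=a+1$ on, and $b_a\le b_{a+1}/h$. Since $(L-w)h\to\beta>1$,
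\[
\eta\le(L+1/h)\,b_{L-w}\le(L+1/h)\bigl((L-w)h\bigr)^{-w}\longrightarrow0 .
\]

If $j<L$, then $T_i\le1$ by Lemma~\ref{lem:ladder}. Also
$F(v)<(L+1)h\le\alpha$, so the delay bound holds.

Let $j\ge L$. Every starter succeeds at $0$. A ticket has at most two live
tests: the one selected at $0$, and rung $j+1$. The latter appears on tickets of
weight at most $1/w$. If $j\ge L+w$, then every ticket selects a rung above
$j-w$ at $0$. If $j<L+w$, then every ticket selects a rung above $j-2w$, except
for tickets of weight at most $\eta$, whose selected test has rate at most $1$.
In both cases,
\[
(j+2)h\,T_i\le(L+w+2)h\,\eta+\frac{j+2}{j-2w}+\frac{j+2}{w(j+1)}=1+o(1),
\]
uniformly in $j\ge L$. Since $(j+2)h>\beta>1$, we have $T_i\le1$. Since
$F(v)<(j+2)h$, we have $t_i(v)F(v)\le\alpha$. So the mechanism is feasible and
$\alpha$-competitive for every $n$.

Finally, $b_L\le1$ gives $\sigma\le h^{-1}\prod_{l=a+1}^L(lh)^{-1}$, and
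\[
h\sum_{l=a+1}^L\ln(lh)\longrightarrow\int_1^\beta\ln x\,\mathrm{d}x
=\beta\ln\beta-\beta+1 .
\]
Letting $\beta$ approach $\alpha$ completes the proof.
\qed
\end{proof}

\section{Lower Bounds from a Prior Distribution}

We now show that these rates cannot be improved. Let $n\ge1/h$. Draw
$u_1,\dots,u_n$ independently and uniformly from $(0,n]$, and set
$v_i=\min\{h,1/u_i\}$. Each type has density $1/(nz^2)$ on $[1/n,h)$ and an atom
of mass $1/(nh)$ at $h$. Every type is at least $1/n$, so the bug is always
affordable. In this section, $\E$ is the expectation over these types. Let $X$
be the number of agents of type $h$, so that $\E[hX]=1$.

\begin{lemma}\label{lem:lower}
A feasible $\alpha$-competitive mechanism with miss probability $\eps$
satisfies
\[
\E\Bigl(1-\frac{\alpha}{F(0,v_{-1})}\Bigr)^+\le\eps\,\E(1-hX)^+ .
\]
\end{lemma}

\begin{proof}
Fix $v_{-i}$, and let $\bar x(z)=t_i(0,v_{-i})-t_i(z,v_{-i})\ge0$. Myerson's
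characterization gives $p_i(z,v_{-i})\le z\bar x(z)-\int_0^z\bar x$. Taking the
expectation over $v_i$,
\[
\E[p_i\mid v_{-i}]\le\frac{\bar x(h)}n+\int_{1/n}^h\frac{\bar x(z)}{nz}\,\mathrm{d}z
-\int_0^h\bar x(z)\Pr(v_i>z)\,\mathrm{d}z\le\frac{\bar x(h)}n .
\]
An agent of type $0$ does not participate under \textsc{CSOD}. So
competitiveness and~\eqref{eq:bb} give
\[
\bar x(h)\le q(h,v_{-i})-\Bigl(1-\frac\alpha{F(0,v_{-i})}\Bigr)^+ .
\]
Let $\Lambda$ be the left side of the inequality in the lemma. We add over the
agents, using $\sum_ip_i=q$ and $\frac1n\sum_i\E\,q(h,v_{-i})=\E[hXq]$. The
result is $\E\,q\le\E[hXq]-\Lambda$. Since $\E[hX]=1$ and $0\le1-q\le\eps$,
\[
\Lambda\le\E[(hX-1)q]=\E[(1-hX)(1-q)]\le\eps\,\E(1-hX)^+ .
\]
\qed
\end{proof}

\begin{theorem}\label{th:lower}
The following bounds hold.
\begin{enumerate}
\item For every integer $m\ge1$, we have $\eps_1(m)\ge(e-1)e^{-1/m}/(m+2)!$.
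\item For fixed $\alpha>1$ and $h\to0$, we have
\[
\eps_h(\alpha)\ge\exp\bigl(-(\alpha\ln\alpha-\alpha+1+o(1))/h\bigr).
\]
\item For $\alpha\ge1$ and $h\ge2\alpha$, we have $\eps_h(\alpha)\ge1/(4\alpha)$.
\end{enumerate}
\end{theorem}

\begin{proof}
In each part we apply Lemma~\ref{lem:lower} and let $n\to\infty$. Write
$f=F(0,v_{-1})$.

For the first part, $h=1$ and $\E(1-X)^+=(1-1/n)^n\le1/e$. We have
\[
\E\Bigl(1-\frac mf\Bigr)^+
=\frac m{m+1}\int_0^{1+1/m}\Pr\Bigl(f\ge\frac{m+1}y\Bigr)\,\mathrm{d}y .
\]
For $y\ge1$, the event in the integral occurs if exactly $m+1$ of
$u_2,\dots,u_n$ are at most $y$. The probability of this tends to
$e^{-y}y^{m+1}/(m+1)!$. By bounded convergence,
\begin{align*}
\eps_1(m)&\ge e\cdot\frac m{m+1}\int_1^{1+1/m}\frac{e^{-y}y^{m+1}}{(m+1)!}\,\mathrm{d}y\\
&\ge\frac{e^{-1/m}}{(m+2)!}\left(\Bigl(1+\frac1m\Bigr)^{m+1}-\frac m{m+1}\right)
\ge\frac{(e-1)e^{-1/m}}{(m+2)!}.
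\end{align*}

For the second part, let $K=\lceil\alpha/h\rceil+1$. If exactly $K$ of the other
agents have type $h$, then $f\ge\alpha+h$. Since $(1-hX)^+\le1$, we get
\[
\eps_h(\alpha)\ge\frac h{\alpha+h}\cdot\frac{e^{-1/h}h^{-K}}{K!}.
\]
Stirling's formula gives the stated exponent.

For the third part, we may restrict the types and assume $h=2\alpha$. Then
$\E(1-hX)^+=\Pr(X=0)\to e^{-1/h}$. If some other agent has type $h$, then
$1-\alpha/f\ge1/2$, and the probability of this tends to $1-e^{-1/h}$. Hence
$\eps_h(\alpha)\ge(e^{1/h}-1)/2\ge1/(4\alpha)$.
\qed
\end{proof}

The first part and Theorem~\ref{th:cslq} prove~\eqref{eq:main}. The second part
matches Theorem~\ref{th:small}. The table compares the miss probabilities for
$h=1$ and small ratios, in the worst case over $n$. Its three columns come from
Theorems~\ref{th:rigid}, \ref{th:csl} and~\ref{th:lower}, with the lower bounds
rounded down.

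\begin{center}
\begin{tabular}{|c|c|c|c|}
\hline
Ratio & Lotteries over deterministic mechanisms & \textsc{CSL} & Lower Bound\\
\hline
$3$ & $1$ & $1/5$ & $1.0\times10^{-2}$\\
\hline
$4$ & $1$ & $1/17$ & $1.8\times10^{-3}$\\
\hline
$5$ & $1$ & $1/77$ & $2.7\times10^{-4}$\\
\hline
$7$ & $1$ & $1/2957$ & $4.1\times10^{-6}$\\
\hline
$10$ & $1$ & $1/2018957$ & $3.2\times10^{-9}$\\
\hline
\end{tabular}
\end{center}

\section{Conclusions and Future Work}

When no valuation exceeds the cost, short delays are compatible with buying
every affordable bug with very high probability. The optimal miss probability
at an integer ratio $m$ is asymptotic to $(e-1)/(m+2)!$. This relies on
strategy-proofness in expectation, and so on agents being risk neutral about
the purchase. Theorem~\ref{th:rigid} shows that lotteries over deterministic
truthful mechanisms cannot come close.

Two questions remain open. At small ratios, the table leaves a gap between the
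upper and lower bounds. Without a bound on valuations, we have shown that the
miss probability is at least $1/(4\alpha)$, but we have not given an exactly
budget balanced mechanism that attains this order.

\end{document}
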